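# A Finite-Sample Gibbs Variational Principle for Iterated MPPI with Smooth Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the control computed by the model predictive path integral (MPPI) algorithm when it is iterated with small steps and a fixed number $N$ of samples. The setting is open-loop control in dimension $d$, with Gaussian noise in the control channel and a convex state cost whose gradient is $L$-Lipschitz. For every $N\ge2$ and every $d$, the iteration approximates the mean of the solution of a Gibbs variational problem with entropy budget $\log N$. For fixed $L$, the limiting mean square error is $O(\log(2+\log N))$, uniformly in $d$. Two consequences are derived. For an explicit cost and large $N\le e^d$, the squared distance from the optimal control is of order $\log N$, so it increases with the sample size. With $N=2$ and $L=2$, the iteration attains the minimax rate $d^2/n$ among all algorithms that use $n$ cost evaluations, for $d\le n\le d^2/C$. A weaker stationarity bound is proved without convexity.

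## I. Introduction

Let $\rho^u:=\mathcal N(u,I_d)$ and let $c:\mathbb R^d\to[0,\infty)$ be a cost. For $r\in[0,\infty]$, consider the Gibbs variational problem with *entropy budget* $r$:

$$
\min_\mu\ \{\mathsf D(\mu|\rho^0)+\mu(c)\}\qquad\text{s.t.}\quad \min_{u\in\mathbb R^d}\mathsf D(\mu|\rho^u)\le r, \tag{1}
$$

where $\mathsf D$ is the relative entropy. The mean of the minimizer is denoted by $u^{[r]}$.

Both ends of this family are familiar. At $r=0$ the measure must be some $\rho^u$, and (1) becomes the stochastic optimal control problem (SOCP)

$$
\min_{u\in\mathbb R^d}\ J(u):=\mathbb E\big[c(X_1)+\tfrac12|u|^2\big],\qquad X_1=u+V,\quad V\sim\mathcal N(0,I_d). \tag{2}
$$

The initial state has been absorbed into $c$, and the optimal control is $u^*=u^{[0]}$. At $r=\infty$ the minimizer is the Gibbs measure, proportional to $e^{-c}\rho^0$. Its mean $u^{[\infty]}$ is the path integral control [3], [4].

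MPPI estimates $u^{[\infty]}$ by importance sampling around a nominal control $u$. With $F_u(v):=c(u+v)+u\cdot v$, the steps are:

1. Draw $V^1,\dots,V^N$ independently from $\mathcal N(0,I_d)$.
2. Form the weights $\eta^i:=e^{-F_u(V^i)}\big/\sum_j e^{-F_u(V^j)}$.
3. Return $u+S(u)$, where $S(u):=\sum_i\eta^iV^i$.

Joshi, Taghvaei and Mehta [1] analyzed one such pass for a quadratic cost, with the denominator of the weights replaced by its expectation. They obtained an error that is exponential in $d$, whereas the error of an interacting particle system (IPS) is linear in $d$. They left nonquadratic costs and nonlinear multistage dynamics open.

In applications the output of one pass usually becomes the nominal control of the next, possibly with a step size [5]:

$$
u_{k+1}=u_k+\alpha_kS(u_k), \tag{3}
$$

with fresh samples at each step. Typically $N$ is far too small for importance sampling to be accurate, and one weight is close to one. There is then no reason for (3) to behave like its infinite-sample limit.

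### A. Aims and contributions

The aim is to determine what (3) computes for an arbitrary pair $(N,d)$, and at what cost. Throughout, $\nabla c$ is $L$-Lipschitz. The constants in this summary depend only on $L$.

1. **The limit** (Thm. 1). For convex $c$, suitably decreasing steps, and an initial control within $O(\sqrt d)$ of $u^*$,
$$
\mathbb E\big|u_k-u^{[\log N]}\big|^2\lesssim\log(2+\log N)+\frac{(d+\log^2N)^2}{k}.
$$
No product structure and no relation between $N$ and $d$ is assumed.

2. **More samples can give a worse control** (Cor. 1). For a one-sided quadratic penalty and $N_0\le N\le e^d$, every rest point of (3) is at squared distance $\Theta(\log N)$ from $u^*$. The infinite-sample control is at squared distance $\Theta(d)$.

3. **Two samples per step are minimax optimal** (Thm. 2). On a class of convex costs with $L=2$, and for $d\le n\le d^2/C$, every algorithm using $n$ exact cost values has worst-case mean square error at least of order $d^2/n$. Iteration (3) with $N=2$ attains this order.

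4. **Nonconvex costs** (Thm. 3). With a small constant step, (3) visits a control with $|\nabla J|^2\le\epsilon$ in polynomial expected time, for tolerances $\log N\lesssim\epsilon\le d+\log^2N$.

### B. Related literature

The comparison of [1] is extended to multistage linear quadratic problems in [2]. The difference between $u^*$ and $u^{[\infty]}$ is pointed out in [6]. Recent finite-sample analyses [7]–[9] treat the sampled update as a perturbation of the infinite-sample update. Such bounds are informative when importance sampling is accurate, which in general requires $\log N$ to exceed the relative entropy of the target with respect to the proposal [10]. The present results also cover the opposite regime, where the weights collapse [11].

The closest precedents lie outside control. Geffner and Domke [12] observed numerically that self-normalized schemes in high dimension are drawn towards the minimizer of the reverse relative entropy, which here is $u^*$. Related asymptotics for importance-weighted variational bounds appear in [13], [14]. The idea that $N$ samples can realize only $\log N$ nats of entropy goes back to the random energy model [15]. For product measures, best-of-$N$ selection is asymptotically equivalent to an entropy-constrained exponential tilt [16]. The present paper gives a nonasymptotic, dimension-free statement of this type for the mean MPPI update, and derives from it the limit and the rate of the iteration.

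Polynomial rates for (2) are also available from a different algorithm, Gaussian finite differences [17]. Lower bounds that are quadratic, or nearly quadratic, in $d$ are known for noisy evaluations [18] and for deterministic nonsmooth minimization [19]. In Thm. 2 the evaluations are exact, the cost is smooth and well conditioned, and randomization is allowed.

The proofs use the Gumbel-max identity, a martingale embedding in the spirit of [20], and standard transport inequalities [21]–[23].

### C. Outline

Sec. II studies problem (1). Sec. III relates it to MPPI and states the main results. Sec. IV concludes. The proofs are in the appendices.

**Notation.** Write $\gamma:=\rho^0$, $\mu(f):=\int f\,d\mu$, and

$$
K:=1+L,\qquad \bar d:=d+\log^2N,\qquad \ell:=\log\big(K(2+\log N)\big).
$$

Always $N\ge2$. The letter $C$ denotes positive absolute constants, and $C_L$ denotes positive constants depending only on $L$. Both may change from line to line. The two assumptions are:

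- **(S)** $c\ge0$ is differentiable and $\nabla c$ is $L$-Lipschitz.
- **(C)** $c$ is convex.

Under (S), $\nabla J(u)=\gamma(\nabla F_u)$ is $K$-Lipschitz. Under (S) and (C), $J$ is also 1-strongly convex, so $J(u)-J(u^*)$ lies between $\frac12|u-u^*|^2$ and $\frac K2|u-u^*|^2$.

## II. Relation of the constrained Gibbs problem to control

For $\beta\in[0,1]$, let $\pi_{u,\beta}$ be the probability measure proportional to $e^{-\beta F_u}\gamma$. Define

$$
\beta_r(u):=\max\{\beta\in[0,1]:\mathsf D(\pi_{u,\beta}|\gamma)\le r\},\qquad \pi^r_u:=\pi_{u,\beta_r(u)},\qquad g_r(u):=\pi_u^r(\nabla F_u).
$$

Thus the temperature is raised just enough to meet the budget.

**Proposition 1.** *Assume (S) and (C), and let $0<r<\infty$. Problem (1) has a minimizer, and all minimizers have the same mean $u^{[r]}$. Moreover $g_r(u^{[r]})=0$ and*

$$
\langle g_r(u),u-u^{[r]}\rangle\ge\tfrac12|u-u^{[r]}|^2\quad\text{for all }u, \tag{4}
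$$

$$
|u^{[r]}-u^*|\le|\nabla J(u^{[r]})|\le L\sqrt{2r}. \tag{5}
$$

*Proof.* See App. B. ∎

For a convex quadratic cost, the objective in (1) separates into a function of the mean and a function of the centered measure. Then $u^{[r]}=u^*$ for all $r$, which is why the two ends agree in [1]. For other costs the order $\sqrt r$ in (5) can be attained.

**Proposition 2.** *For $c(x)=\frac12\sum_{j=1}^d\max(x_j,0)^2$ and all $r\in(0,\infty]$,*

$$
C^{-1}\min(r,d)\le|u^{[r]}-u^*|^2\le C\min(r,d).
$$

*Proof.* See App. C. ∎

**Remark 1 (Multistage problems).** Consider $X_{t+1}=f_t(X_t,u_t+V_t)$ with standard Gaussian noise and a deterministic input sequence. Stack the inputs into $u\in\mathbb R^d$, and let $c$ be the total state cost as a function of the noisy inputs. This gives (2). Assumption (C) holds for linear dynamics with convex stage costs. Assumption (S) alone allows nonlinear dynamics, provided the resulting $c$ has a Lipschitz gradient. The results concern this open-loop problem, and no claim is made about optimal feedback.

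## III. Error analysis of iterated MPPI

### A. The mean update

Since $\nabla_{V^1}\eta^1=-\eta^1(1-\eta^1)\nabla F_u(V^1)$, Gaussian integration by parts gives

$$
\mathbb E\,S(u)=-a(u)\,Q_u(\nabla F_u), \tag{6}
$$

where

$$
a(u):=N\,\mathbb E[\eta^1(1-\eta^1)],\qquad Q_u(dv):=\frac{N\,\mathbb E[\eta^1(1-\eta^1)\mid V^1=v]}{a(u)}\,\gamma(dv).
$$

The scalar $a=1-\mathbb E\sum_i(\eta^i)^2$ is small when the weights collapse, and it sets the speed of the iteration. The probability measure $Q_u$ sets the direction. The central estimate controls both.

**Proposition 3.** *Assume (S). For all $u$, $d$ and $N\ge2$:*

1. *$a(u)\ge\dfrac{1}{C\,(|\nabla J(u)|+K\sqrt{\bar d})}$ and $\mathsf D(Q_u|\gamma)\le C\log(KN)$.*
2. *If (C) also holds, then $\mathsf D\big(Q_u\,\big|\,\pi_u^{\log N}\big)\le CK^2\ell$.*

*Proof.* See App. D. ∎

### B. The finite-sample variational principle

A *rest point* is a control $u$ with $\mathbb E\,S(u)=0$.

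**Theorem 1.** *Assume (S) and (C). Let $d\ge1$ and $N\ge2$, and put $\delta_N:=CLK\sqrt\ell$ with a sufficiently large absolute constant $C$.*

1. *Rest points exist, and each lies within distance $\delta_N$ of $u^{[\log N]}$.*
2. *There are $\kappa_1,\kappa_2>0$, depending only on $L$, such that (3) with $\alpha_k=\kappa_1\sqrt{\bar d}/(k+\kappa_2\bar d)$ satisfies, for all $u_0$ and all $k\ge0$,*

$$
\mathbb E\big|u_k-u^{[\log N]}\big|^2\le2\delta_N^2+C_L\,e^{|u_0-u^*|/\sqrt{\bar d}}\ \frac{\bar d^{\,2}}{k+\bar d}. \tag{7}
$$

*Proof.* See App. E. ∎

Since $\delta_N^2$ is of order $\log\log N$ for large $N$, Thm. 1 and Prop. 2 immediately give the following.

**Corollary 1.** *There is an absolute constant $N_0$ such that, for the cost in Prop. 2 and $N_0\le N\le e^d$, every rest point $u$ satisfies*

$$
C^{-1}\log N\le|u-u^*|^2\le C\log N .
$$

| Samples per step | Budget in (1) | Squared distance of rest points from $u^*$ |
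|---|---|---|
| $N$ fixed | $O(1)$ | $O(1)$ |
| $N=d$ | $\log d$ | $\Theta(\log d)$ |
| $N=\lfloor e^d\rfloor$ | $\approx d$ | $\Theta(d)$ |
| $N=\infty$ | $\infty$ | $\Theta(d)$ |

*Table I. Scaling for the cost in Prop. 2 as $d\to\infty$.*

**Remark 2.** It is observed in [1] that a deterministic control cannot produce the Gibbs measure, whereas a control that anticipates the noise can. The constraint in (1) measures how far $\mu$ is from the laws that deterministic controls produce. In this sense, selecting among $N$ noise realizations amounts to $\log N$ nats of anticipation.

### C. Optimal scaling with dimension

Let $\mathcal C_d$ be the class of costs satisfying (S) and (C) with $L=2$ and $|\nabla c(0)|\le\sqrt d$. An *$n$-query algorithm* evaluates $c$ exactly at $n$ points of its choice and returns $\hat u$. It may be adaptive and randomized, and its computation is unrestricted.

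**Theorem 2.** *There is an absolute constant $C$ such that, for $d\le n\le d^2/C$,*

$$
\frac{d^2}{Cn}\le\inf_{n\text{-query algorithms}}\ \sup_{c\in\mathcal C_d}\ \mathbb E|\hat u-u^*|^2\le\frac{Cd^2}{n}.
$$

*The upper bound is attained by (3) with $N=2$, $u_0=0$ and the steps of Thm. 1.*

*Proof.* See App. F. ∎

**Remark 3.** For its quadratic example with zero initial state, the IPS of [1] has mean square error $O(d/N)$. It observes a vector in $\mathbb R^d$ for each particle, that is, $n=Nd$ scalars in total. Counted this way, its rate is also $d^2/n$. Iterated MPPI reaches this rate on all of $\mathcal C_d$, in the range of Thm. 2, from scalar costs alone. The exponential error in [1] concerns a single pass and is consistent with this.

### D. Nonconvex costs

**Theorem 3.** *Assume (S) only. Let $\epsilon>0$ satisfy $CL^2\log(KN)\le\epsilon\le\bar d$, with a sufficiently large absolute constant $C$. There is $\kappa_3>0$, depending only on $L$, such that for (3) with $\alpha_k=\kappa_3\,\epsilon\,\bar d^{\,-3/2}$, the time $\tau:=\min\{k:|\nabla J(u_k)|^2\le\epsilon\}$ satisfies*

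$$
\mathbb E\,\tau\le C_L\,\big(J(u_0)-\inf J\big)\,\bar d^{\,2}/\epsilon^2 .
$$

*Proof.* See App. G. ∎

## IV. Conclusion and future work

For smooth convex costs, the sample size of MPPI determines which problem the damped iteration solves, namely (1) with budget $\log N$. Weight collapse slows the iteration only by a polynomial factor, and a small $N$ keeps its limit near the optimal open-loop control.

Several questions are not settled here. It is open whether $\delta_N$ can be replaced by a bound independent of $N$. The dependence on $L$ has not been optimized. The trajectory bounds do not cover the undamped choice $\alpha_k=1$, nonsmooth costs, or receding-horizon operation.

## References

[1] A. A. Joshi, A. Taghvaei, P. G. Mehta, "Error analysis of sampling algorithms for approximating stochastic optimal control," *IEEE CDC*, 2025. arXiv:2504.02198.

[2] A. A. Joshi, S. Karumanchi, N. Hovakimyan, A. Taghvaei, P. G. Mehta, "Interacting particle systems for discrete-time Kullback–Leibler (KL) control," arXiv:2612.25017.

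[3] H. J. Kappen, "Path integrals and symmetry breaking for optimal control theory," *J. Stat. Mech.*, 2005.

[4] G. Williams, P. Drews, B. Goldfain, J. M. Rehg, E. A. Theodorou, "Information-theoretic model predictive control: Theory and applications to autonomous driving," *IEEE Trans. Robot.*, 2018.

[5] N. Wagener, C.-A. Cheng, J. Sacks, B. Boots, "An online learning approach to model predictive control," *RSS*, 2019.

[6] H. Homburger, F. Messerer, M. Diehl, J. Reuter, "Optimality and suboptimality of MPPI control in stochastic and deterministic settings," arXiv:2502.20953.

[7] M. Fazlyab, S. Sharifi, J. Wang, "Model predictive path integral control as preconditioned gradient descent," arXiv:2603.24489.

[8] C. Lei, D. Nešić, Y. Pu, "Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees," arXiv:2611.22142.

[9] C. Fiedler, G. Borghi, "Semi-global convergence and finite-sample error bounds for model predictive path integral control," arXiv:2611.26406.

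[10] S. Chatterjee, P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, 2018.

[11] T. Bengtsson, P. Bickel, B. Li, "Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems," *IMS Collections*, 2008.

[12] T. Geffner, J. Domke, "Empirical evaluation of biased methods for alpha divergence minimization," arXiv:2105.06587.

[13] K. Daudel, J. Benton, Y. Shi, A. Doucet, "Alpha-divergence variational inference meets importance weighted auto-encoders: Methodology and asymptotics," arXiv:2210.06226.

[14] K. Daudel, F. Roueff, "Learning with importance weighted variational inference," arXiv:2410.12035.

[15] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, 1981.

[16] J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh, A. Beirami, "Asymptotics of language model alignment," *IEEE ISIT*, 2024.

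[17] Y. Nesterov, V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[18] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[19] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," arXiv:2607.13335.

[20] R. Eldan, D. Mikulincer, A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," *Ann. Probab.*, 2020.

[21] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[22] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, 2002.

[23] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[24] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

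## Appendix A. Standard facts

Let $\pi\propto e^{-f}\gamma$, where $f$ is convex with Lipschitz gradient. The case $f=0$ is included.

**(F1)** (Talagrand's inequality [21, Ch. 22].) If $\varphi:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz, then $|\mu(\varphi)-\pi(\varphi)|\le L\sqrt{2\mathsf D(\mu|\pi)}$. Also, the covariance of $\pi$ is at most $I_d$.

**(F2)** (Displacement convexity [21, Ch. 23], [22].) If $\mathsf D(\nu|\gamma)<\infty$ and $(V,V')$ is the optimal quadratic coupling of $(\pi,\nu)$, then

$$
\mathsf D(\nu|\gamma)\ge\mathsf D(\pi|\gamma)-\mathbb E\langle\nabla f(V),V'-V\rangle .
$$

**(F3)** (Prékopa [24].) Marginals of log-concave functions are log-concave.

**(F4)** (Föllmer's drift [23].) Let $B$ be a Brownian motion and $\psi_t(x):=-\log\mathbb E\,e^{-f(x+B_{1-t})}$. The solution of $dX_t=-\nabla\psi_t(X_t)dt+dB_t$, $X_0=0$, has density $\frac{d\pi}{d\gamma}(X_1)$ with respect to Wiener measure. Hence, by Girsanov's theorem,

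$$
\mathsf D(\pi|\gamma)=\tfrac12\mathbb E\int_0^1|\nabla\psi_t(X_t)|^2dt,\qquad \mathsf D(\gamma|\pi)=\tfrac12\mathbb E\int_0^1|\nabla\psi_t(B_t)|^2dt .
$$

## Appendix B. Proof of Prop. 1

*A zero of $g_r$.* The function $\mathsf D(\pi_{u,\beta}|\gamma)$ is jointly continuous, vanishes at $\beta=0$, and has $\beta$-derivative $\beta\operatorname{Var}_{\pi_{u,\beta}}(F_u)$. It is strictly increasing in $\beta$ unless $F_u$ is constant, in which case $\beta_r=1$ near $u$. Thus $\beta_r$ is positive and continuous, and $g_r$ is continuous. By (F1),

$$
|g_r(u)-\nabla J(u)|\le L\sqrt{2r}.
$$

Therefore $\langle g_r(u),u-u^*\rangle>0$ on a large sphere about $u^*$, and Brouwer's theorem gives a zero $\bar u$. This zero satisfies (5), because $J$ is 1-strongly convex.

*A tangent inequality.* Describe a feasible $\mu$ by its mean $w$ and its centered version $\nu$. Since $\mathsf D(\mu|\rho^u)=\mathsf D(\nu|\gamma)+\frac12|w-u|^2$, problem (1) asks to minimize

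$$
\mathcal G(w,\nu):=\nu\big(c(w+\cdot)\big)+\tfrac12|w|^2+\mathsf D(\nu|\gamma)
$$

over $w$ and centered $\nu$ with $\mathsf D(\nu|\gamma)\le r$.

Fix $u$, and write $\pi=\pi_u^r$, $\beta=\beta_r(u)$ and $\Psi(u):=\pi(F_u)+\frac12|u|^2+\mathsf D(\pi|\gamma)$. Let $(w,\nu)$ be feasible and couple $(\pi,\nu)$ optimally. Convexity of $c$, the identity $\nabla c(u+v)=\nabla F_u(v)-u$, and $\mathbb EV'=0$ give

$$
\mathbb E\,c(w+V')\ge\pi(F_u)+\langle g_r(u)-u,w-u\rangle+\mathbb E\langle\nabla F_u(V),V'-V\rangle .
$$

By (F2), the last term is at least $(\mathsf D(\pi|\gamma)-\mathsf D(\nu|\gamma))/\beta$. This is at least $\mathsf D(\pi|\gamma)-\mathsf D(\nu|\gamma)$, because either $\beta=1$ or $\mathsf D(\pi|\gamma)=r$. Consequently

$$
\mathcal G(w,\nu)\ge\Psi(u)+\langle g_r(u),w-u\rangle+\tfrac12|w-u|^2. \tag{8}
$$

*Conclusion.* Integration by parts shows that $\pi_u^r$ has mean $-\beta_r(u)g_r(u)$. So $\pi^r_{\bar u}$ is centered, and $(\bar u,\pi^r_{\bar u})$ is feasible with value $\Psi(\bar u)$. By (8) with $u=\bar u$, this pair is a minimizer, and every minimizer has mean $\bar u$. Thus $\bar u=u^{[r]}$.

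For any $u$, the translate of $\pi_u^r$ by $u$ is feasible in (1) and has value $\Psi(u)$. Hence $\Psi(u)\ge\Psi(\bar u)$. Now (8) with $(w,\nu)=(\bar u,\pi^r_{\bar u})$ gives (4). ∎

## Appendix C. Proof of Prop. 2

By symmetry, $u^{[r]}=(w,\dots,w)$. The corresponding tilted measure is $\nu^{\otimes d}$, where

$$
\nu\propto e^{-\beta f}\gamma_1,\qquad f(v)=\tfrac12(w+v)_+^2+wv,\qquad\gamma_1=\mathcal N(0,1).
$$

The measure $\nu$ is centered and $\nu(f')=0$. For $r<\infty$ this was shown in App. B. For $r=\infty$ it holds with $\beta=1$, since $u^{[\infty]}$ is the Gibbs mean. Thus $w=-\nu((w+\cdot)_+)\in[-1,0]$, using $\operatorname{Var}_\nu\le1$. The coordinates of $u^*$ satisfy the same equation with $\gamma_1$ in place of $\nu$. So $|u^{[r]}-u^*|^2\le d$, and (5) completes the upper bound.

For the lower bound, let $Z\sim\gamma_1$ and

$$
\phi(v):=\int_0^\infty e^{-t}\,\mathbb P\big(w+e^{-t}v+\sqrt{1-e^{-2t}}\,Z>0\big)\,dt .
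$$

This is the Ornstein–Uhlenbeck solution of Stein's equation $v\phi-\phi'=f'-\gamma_1(f')$. It is bounded and strictly increasing. Integration by parts gives $\nu(v\phi-\phi')=-\beta\,\nu(f'\phi)$. Since $\nu(f')=0$,

$$
\gamma_1(f')=\beta\operatorname{Cov}_\nu(f',\phi).
$$

The covariance is a continuous function of $(\beta,w)\in[0,1]\times[-1,0]$. It is positive, because $f'$ is nondecreasing and nonconstant. Hence it is at least $1/C$, and

$$
|\nabla J(u^{[r]})|^2=d\,\gamma_1(f')^2\ge d\beta^2/C .
$$

Either $\beta=1$, or $r=d\,\mathsf D(\nu|\gamma_1)\le Cd\beta^2$ by the derivative formula in App. B. So $d\beta^2\ge\min(r,d)/C$. The claim follows because $\nabla J$ is 2-Lipschitz. ∎

## Appendix D. Proof of Prop. 3

Fix $u$ and drop it from the notation. Put $r:=\log N\ge\log 2$.

### 1. Reduction to one dimension

Let $Y:=\gamma(F)-F(V)$ with $V\sim\gamma$. Let $\Gamma$ be an independent Gumbel variable, $\mathbb P(\Gamma\le t)=\exp(-e^{-t})$. Its density is bounded by $e^{-|t|}$, and also by $\mathbb P(\Gamma>t)$. Moreover $\mathbb E\Gamma>0$, and $\mathbb Ee^{\theta\Gamma}\le1/(1-\theta)$ for $0\le\theta<1$.

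Write $\mathbb P$ for the law of $(V,\Gamma)$. Let $P$ and $p$ be the distribution function and the density of $G:=Y+\Gamma$. Then $p$ is smooth and $0<p\le1-P$.

The Gumbel-max identity says that, for independent copies $Y^i$ and every real $y$,

$$
\mathbb E\,\frac{e^y}{e^y+\sum_{i=2}^Ne^{Y^i}}=\mathbb E\,P(y+\Gamma)^{N-1}.
$$

Differentiating in $y$ gives $\mathbb E[\eta^1(1-\eta^1)\mid Y^1=y]=(N-1)\,\mathbb E[(P^{N-2}p)(y+\Gamma)]$. Hence $Q$ is the $V$-marginal of the measure $\mathbb Q$ defined by

$$
\frac{d\mathbb Q}{d\mathbb P}=\frac{N(N-1)}{a}P(G)^{N-2}p(G),\qquad a=N(N-1)\int P^{N-2}p^2\,dt. \tag{9}
$$

### 2. The log-weight is Gaussian up to a dimension-free error

**Lemma 1.** *Under (S), on a suitable probability space $Y=\sigma Z+\xi$, where $Z\sim\mathcal N(0,1)$, $0\le\sigma\le|\nabla J|+L\sqrt d$, and $\mathbb Ee^{|\xi|/(3K)}\le3$.*

*Proof.* Take $V=B_1$ and $b_t:=\mathbb E[\nabla F(B_1)\mid B_t]$, which is an $L$-Lipschitz function of $B_t$. By Itô's formula and Lévy's characterization,

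$$
Y=-\int_0^1b_t\cdot dB_t=\int_0^1|b_t|\,dW_t
$$

for a scalar Brownian motion $W$. Set $\sigma_t:=\mathbb E|b_t|$, $\sigma Z:=\int_0^1\sigma_t\,dW_t$ and $\xi:=\int_0^1(|b_t|-\sigma_t)\,dW_t$. The Poincaré inequality gives $\sigma^2\le\gamma(|\nabla F|^2)\le|\nabla J|^2+L^2d$.

Gaussian concentration gives $\mathbb E\exp\big((|b_t|-\sigma_t)^2/(4K^2)\big)\le\sqrt2$. By Jensen's inequality, the quadratic variation satisfies $\mathbb E\exp(\langle\xi\rangle/(4K^2))\le\sqrt2$. Finally, apply $\mathbb Ee^{\lambda\xi}\le(\mathbb Ee^{2\lambda^2\langle\xi\rangle})^{1/2}$ with $\lambda=\pm1/(3K)$. ∎

With $\xi':=\xi+\Gamma$ and $\bar\sigma:=\sigma+K$, it follows that

$$
G=\sigma Z+\xi',\qquad\mathbb Ee^{|\xi'|/(3K)}\le9,\qquad\mathbb E|G|\le C\bar\sigma. \tag{10}
$$

Independence of $Z$ and $\xi$ is not needed below.

### 3. Proof of part 1

The expected gap between the two largest of $N$ independent copies of $G$ is $\Delta:=N\int P^{N-1}(1-P)\,dt$. For standard normal variables this gap is bounded uniformly in $N$. So (10) gives

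$$
\Delta\le C\sigma+2\,\mathbb E\max_{i\le N}|\xi'_i|\le C(\sigma+Kr).
$$

By the Cauchy–Schwarz inequality and (9),

$$
\frac1{CN^3}\le\Big(\int P^{N-1}(1-P)^{1/2}p\,dt\Big)^2\le\frac{a}{N(N-1)}\cdot\frac\Delta N,
$$

where the first inequality evaluates a beta integral. Thus

$$
a\ge\frac1{C(\sigma+Kr)}, \tag{11}
$$

which implies the first claim.

For the second claim, let $\lambda=1/(9K)$. Then $p(t)\le\mathbb E[e^{-\lambda|t-\sigma Z|}e^{\lambda|\xi|}]$, and Hölder's inequality gives

$$
p(t)^3\le\big(\mathbb Ee^{-\lambda|t-\sigma Z|}\big)^2\,\mathbb E\big[e^{-\lambda|t-\sigma Z|}e^{3\lambda|\xi|}\big].
$$

The first factor is at most $(\lambda\sigma)^{-2}$, so $\int p^3\le6/(\lambda^3\sigma^2)$. Also $\int p^3\le1$. Together these give $\int p^3\le CK^3/\bar\sigma^2$. By (9) and (11),

$$
\mathsf D(Q|\gamma)\le\log\mathbb E\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\le\log\frac{N^4\int p^3}{a^2}\le C\log(KN).\qquad∎
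$$

### 4. The hazard rate under convexity

Assume (C) from now on. Define $T$ and $H$ on $(0,\infty)$ by

$$
1-P(T(s))=e^{-s},\qquad H(s):=\frac{p}{1-P}\big(T(s)\big)=\frac1{T'(s)}\le1 .
$$

Then $G=T(\zeta)$, where $\zeta$ is standard exponential under $\mathbb P$. The variable $G$ is a concave function of the log-concave vector $(V,\Gamma)$, so $1-P$ is log-concave by (F3). Hence $H$ is nondecreasing and $T$ is concave.

Let $\mathbb M$ be the probability measure with density $N(N-1)P(G)^{N-2}(1-P(G))$ with respect to $\mathbb P$. This density is at most $N$. By (9),

$$
\frac{d\mathbb Q}{d\mathbb M}=\frac{H(\zeta)}a,\qquad a=\mathbb E_{\mathbb M}H(\zeta). \tag{12}
$$

Under $\mathbb M$, $\zeta$ is distributed as the second largest of $N$ standard exponentials. This is the law of $\sum_{j=2}^NE_j/j$ with independent standard exponentials $E_j$. Therefore

$$
r-1\le\mathbb E_{\mathbb M}\zeta\le r,\quad\operatorname{Var}_{\mathbb M}\zeta\le1,\quad\mathbb E_{\mathbb M}(1+\zeta)^3\le C(1+r)^3,\quad\mathbb M(\zeta\ge1)\ge e^{-2}. \tag{13}
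$$

**Lemma 2.** $\mathsf D(\mathbb Q|\mathbb P)\le r+C\ell$.

*Proof.* Markov's inequality gives $|T(\frac12)|,|T(1)|\le3\,\mathbb E|G|$. By concavity, $T'(1)\le2(T(1)-T(\frac12))\le C\bar\sigma$. Hence $a\ge e^{-2}H(1)\ge1/(C\bar\sigma)$.

Next, $H$ is bounded from above on the same scale. Define $z(s)$ by $\mathbb P(Z>z(s))=e^{-s}$. Fix $s>0$ and put $q:=3K(s+6)$. By (10), $\mathbb P(|\xi'|>q)\le e^{-s-3}$. Union bounds then give

$$
T(s)\le\sigma z(s+1)+q,\qquad T(s+3)\ge\sigma z(s+2)-q .
$$

For $t\ge1$, the Mills ratio bound gives $z'(t)\ge1/(1+z(t))\ge1/(1+\sqrt{2t})$. By concavity,

$$
3T'(s)\ge T(s+3)-T(s)\ge\frac{\sigma}{C\sqrt{1+s}}-2q .
$$

Since also $T'\ge1$, it follows that $H(s)\le CK(1+s)^{3/2}/\bar\sigma$. Now (12), (13) and Jensen's inequality give

$$
\mathsf D(\mathbb Q|\mathbb P)\le\log N+\mathbb E_{\mathbb Q}\log\frac{H(\zeta)}a\le r+\log\frac{\mathbb E_{\mathbb M}H(\zeta)^2}{a^2}\le r+\log\big(CK^2(1+r)^3\big).\qquad∎
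$$

The scale $\bar\sigma$, which carries all dependence on $d$ and $u$, cancels in the last step.

### 5. Proof of part 2

Write $\beta=\beta_r(u)$, $\pi=\pi_u^r$ and $\Lambda(b):=\log\mathbb Ee^{bY}\ge0$. The derivative of $(r+\Lambda(b))/b$ is $(\mathsf D(\pi_{u,b}|\gamma)-r)/b^2$. Hence

$$
t_*:=\frac{r+\Lambda(\beta)}\beta=\min_{0<b\le1}\frac{r+\Lambda(b)}b. \tag{14}
$$

Lemma 2 says that $\mathbb Q$ nearly respects the entropy budget. Steps 1–3 show that the mean of $G$ under $\mathbb Q$ nearly reaches $t_*$. Step 4 combines these two facts.

*Step 1: a bound on $\beta t_*$ and $\beta\,\mathbb E|G|$.* Apply (F4) with $f=\beta F$. The function $\psi_t$ is convex by (F3). The function $\frac L2|x|^2-\psi_t(x)$ is also convex, being the logarithm of an average of log-convex functions. So $\nabla\psi_t$ is $L$-Lipschitz, and

$$
|\nabla\psi_t(B_t)|\le|\nabla\psi_t(X_t)|+L\Big(\int_0^1|\nabla\psi_s(X_s)|^2ds\Big)^{1/2}.
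$$

Taking $L^2$ norms gives $\Lambda(\beta)=\mathsf D(\gamma|\pi)\le K^2\mathsf D(\pi|\gamma)\le K^2r$. Since $\mathbb EY=0$, Jensen's inequality gives $\beta\,\mathbb E|Y|=2\beta\,\mathbb EY_+\le2\log(1+e^{\Lambda(\beta)})$. Therefore

$$
\beta t_*+\beta\,\mathbb E|G|\le CK^2r. \tag{15}
$$

*Step 2: $T(s_1)\ge t_*$ for $s_1:=r+3+\log(1+r)$.* By concavity, $G\le T(s_1)+(\zeta-s_1)/H(s_1)$. Take $b:=H(s_1)(1-1/s_1)\in(0,1)$. Since $\mathbb E\Gamma>0$ and $\zeta$ is exponential,

$$
\Lambda(b)\le\log\mathbb Ee^{bG}\le bT(s_1)-(s_1-1)+\log s_1\le bT(s_1)-r .
$$

The claim follows from (14).

*Step 3: $\beta(t_*-\mathbb E_{\mathbb Q}G)\le CK^2\ell$.* Both $H$ and $T$ are nondecreasing, so (12) and Chebyshev's association inequality give $\mathbb E_{\mathbb Q}G\ge\mathbb E_{\mathbb M}G$. It therefore suffices to bound $\beta\,\mathbb E_{\mathbb M}(t_*-G)$.

For $s\ge1$, concavity of $T$, Step 2, the bound $|T(1)|\le3\,\mathbb E|G|$ and (15) give

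$$
\beta\big(t_*-T(s)\big)\le\frac{(s_1-s)_+}{s_1-1}\,\beta\big(t_*-T(1)\big)_+\le CK^2(s_1-s)_+ .
$$

By (13), $\mathbb E_{\mathbb M}(s_1-\zeta)_+\le5+\log(1+r)\le C\ell$.

On $\{\zeta<1\}$, the density $d\mathbb M/d\mathbb P$ is at most $N^2(1-1/e)^{N-2}\le C/r$. By (15), this event contributes at most $CK^2$.

*Step 4: conclusion.* Put $\theta:=\beta\,(1-\frac1{r+2})$, and let $\mathsf G_\theta$ be the Gumbel law tilted by $e^{\theta\Gamma}$. Since $d\pi/d\gamma=e^{\beta Y-\Lambda(\beta)}$, the data processing inequality gives

$$
\begin{aligned}
\mathsf D(Q|\pi)&\le\mathsf D(\mathbb Q|\pi\otimes\mathsf G_\theta)\\
&=\big[\mathsf D(\mathbb Q|\mathbb P)-r\big]+\beta\big(t_*-\mathbb E_{\mathbb Q}G\big)+(\beta-\theta)\,\mathbb E_{\mathbb Q}\Gamma+\log\mathbb Ee^{\theta\Gamma}.
\end{aligned}
$$

Lemma 2 and Step 3 bound the first two terms. For the third, $0\le\beta-\theta\le1/(r+2)$, and the Gibbs variational inequality gives

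$$
\mathbb E_{\mathbb Q}\Gamma\le2\mathsf D(\mathbb Q|\mathbb P)+2\log\mathbb Ee^{\Gamma/2}\le2r+C\ell .
$$

The fourth term is at most $\log(r+2)$. The sum is at most $CK^2\ell$. ∎

## Appendix E. Proof of Thm. 1

Let $\bar u:=u^{[\log N]}$. By Prop. 3 and (F1), $|Q_u(\nabla F_u)-g_{\log N}(u)|\le\delta_N/2$. With (4) and (6), this gives

$$
\langle\mathbb E\,S(u),u-\bar u\rangle\le-\tfrac12a(u)\,|u-\bar u|\,\big(|u-\bar u|-\delta_N\big). \tag{16}
$$

Since $a>0$, every rest point lies within $\delta_N$ of $\bar u$. The field $\mathbb E\,S$ is continuous and points inward on large spheres, so it has a zero. This proves part 1.

For part 2, put $R:=\sqrt{\bar d}$ and note that $\sqrt{2\log N}\le R$. Define

$$
x(u):=\frac{(|u-\bar u|-\delta_N)_+}{R},\qquad\Phi(u):=\cosh x(u)-1 .
$$

*First-order term.* By (5), $|\nabla J(u)|\le C_LR(1+x)$. Prop. 3 then gives $a\ge1/(C_LR(1+x))$. Using (16) and $x\sinh x\ge\frac12(1+x)(\cosh x-1)$,

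$$
\langle\nabla\Phi,\mathbb E\,S\rangle\le-\tfrac12a\,x\sinh x\le-\frac{\Phi}{AR}
$$

for some $A\ge1$ depending only on $L$.

*Second-order term.* The gradient of $\Phi$ is locally Lipschitz, with $\|\nabla^2\Phi\|\le R^{-2}\cosh x$ almost everywhere. For $0\le\alpha\le1$ it follows that

$$
\Phi(u+\alpha S)\le\Phi+\alpha\langle\nabla\Phi,S\rangle+\frac{\alpha^2}2(1+\Phi)\frac{|S|^2}{R^2}e^{|S|/R}.
$$

Now $|S|\le\max_i|V^i|$. This maximum is a 1-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt d+\sqrt{2\log N}\le2R$. Hence $\mathbb E[R^{-2}|S|^2e^{|S|/R}]\le2B$ for an absolute constant $B\ge1$.

*Recursion.* With $w_k:=\mathbb E\,\Phi(u_k)$, the two estimates give

$$
w_{k+1}\le\Big(1-\frac{\alpha_k}{AR}+B\alpha_k^2\Big)w_k+B\alpha_k^2 .
$$

Choose $k_0:=8A^2BR^2$ and $\alpha_k:=4AR/(k+k_0)$, so that $\alpha_k\le1/(2ABR)\le1$. Then

$$
w_{k+1}\le\Big(1-\frac2{k+k_0}\Big)w_k+\frac{2k_0}{(k+k_0)^2}.
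$$

By induction, $w_k\le k_0\max(w_0,2)/(k+k_0)$. By (5), $w_0\le e^{L+|u_0-u^*|/R}$. Finally $|u-\bar u|^2\le2\delta_N^2+4R^2\Phi(u)$, and (7) follows. ∎

## Appendix F. Proof of Thm. 2

For $c\in\mathcal C_d$, $|u^*|\le|\nabla J(0)|\le3\sqrt d$. With $N=2$ and $k=\lfloor n/2\rfloor$, the bounds (5) and (7) give $\mathbb E|u_k-u^*|^2\le C(1+d^2/n)$. Since $n\le d^2$, this is the upper bound.

The lower bound hides a random linear term behind a random cubic term. The range of $n$ allows $d$ and $d^2/n$ to be taken larger than any fixed constant.

### 1. The random cost

Put $s^2:=d/n\le1$. Let $g\sim\mathcal N(0,s^2I_d)$, and let $A\in(\mathbb R^d)^{\otimes3}$ have independent standard normal entries, independent of $g$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[\frac12,2]$ and equal to one on $[\frac34,\frac32]$. With $\theta=x/|x|$, define

$$
f(x):=\sqrt d\;\chi\big(|x|/\sqrt d\big)\,\big(g\cdot\theta+\langle A,\theta^{\otimes3}\rangle\big),\qquad c(x):=\tfrac12|x|^2+\varepsilon f(x).
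$$

Integration in polar coordinates gives

$$
\nabla J(0)=\varepsilon\,\mathbb E[Vf(V)]=\varepsilon\omega\,(g+h),\qquad h_j:=\frac1{d+2}\sum_k(A_{jkk}+A_{kjk}+A_{kkj}).
$$

Here $\omega:=\mathbb E[|V|\chi(|V|/\sqrt d)]/\sqrt d\ge\frac12$ for large $d$, and $\mathbb E|h|^2=3d/(d+2)\le3$.

Let $\mathcal E$ be the event that

$$
|g|^2\le2s^2d,\qquad|h|^2\le30,\qquad\sup_{|x|=|y|=|z|=1}\langle A,x\otimes y\otimes z\rangle\le C\sqrt d .
$$

Gaussian concentration, Markov's inequality and a net argument give $\mathbb P(\mathcal E)\ge0.8$. On $\mathcal E$, differentiation in the variable $x/\sqrt d$ gives $\|\nabla^2f\|\le C$. Fix the absolute constant $\varepsilon$ so that $\varepsilon\|\nabla^2f\|\le1/20$ on $\mathcal E$. Since $c(0)=0$ and $\nabla c(0)=0$, it follows that $c\in\mathcal C_d$ on $\mathcal E$.

On $\mathcal E$, also $\|\nabla^2J-2I_d\|\le1/20$, so $|2u^*+\nabla J(0)|\le|\nabla J(0)|/20$. Given an output $\hat u$, set $\hat g:=-2\hat u/(\varepsilon\omega)$. Then on $\mathcal E$,

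$$
|\hat g-g|\le\frac4\varepsilon|\hat u-u^*|+\frac{\sqrt2}{20}\,s\sqrt d+6. \tag{17}
$$

### 2. The information in $n$ evaluations

**Lemma 3.** *Let $\Pi$ be the orthogonal projection onto the span of $\theta_1^{\otimes3},\dots,\theta_n^{\otimes3}$, and let $e_1,\dots,e_d$ be the standard basis. Then $m:=\sum_{j=1}^d|\Pi(e_j\otimes I_d)|^2\le n$.*

*Proof.* Write $t^j:=\Pi(e_j\otimes I_d)=\sum_ib_{ji}\theta_i^{\otimes3}$. Define a $d^2\times d^2$ matrix by

$$
\Xi_{(j,k),(l,q)}:=t^j_{lkq}=\sum_{i=1}^n(b_{ji}\theta_{ik})(\theta_{il}\theta_{iq}).
$$

It has rank at most $n$, and $\|\Xi\|_F^2=m$. Its trace is $\sum_j\langle t^j,e_j\otimes I_d\rangle=m$. The inequality $\operatorname{tr}\Xi\le\sqrt{\operatorname{rank}\Xi}\,\|\Xi\|_F$ gives $m\le\sqrt{nm}$. ∎

### 3. Conclusion

Fix the internal randomness of the algorithm. For a query in direction $\theta_i$, reveal

$$
y_i=g\cdot\theta_i+\langle A,\theta_i^{\otimes3}\rangle=\langle g\otimes I_d+A,\theta_i^{\otimes3}\rangle,
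$$

which determines the cost value. For a query at the origin, use any fixed direction.

Each $\theta_i$ is a function of the earlier answers. By induction, the conditional law of $(g,A)$ given all answers is the Gaussian prior conditioned on these $n$ linear equations. They amount to observing $\Pi(g\otimes I_d)+\Pi A$. Hence $g$ is conditionally Gaussian with covariance

$$
(s^{-2}I_d+M)^{-1},\qquad M_{jk}:=\langle\Pi(e_j\otimes I_d),\Pi(e_k\otimes I_d)\rangle .
$$

By Lemma 3, $\operatorname{tr}M\le n$. So at least $d/2$ eigenvalues of $M$ are at most $2n/d=2s^{-2}$. In these directions the conditional variance is at least $s^2/3$. A Gaussian measure gives the most mass to a ball of given radius when the ball is centered at its mean. Therefore, for large $d$,

$$
\mathbb P\big(|\hat g-g|^2\le s^2d/12\big)\le\mathbb P\big(\chi^2_{\lceil d/2\rceil}\le d/4\big)\le0.1,
$$

where $\chi^2_m$ is a chi-square variable with $m$ degrees of freedom.

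Take $s\sqrt d=d/\sqrt n\ge60$. By (17), with probability at least $0.7$, both $c\in\mathcal C_d$ and $|\hat u-u^*|\ge\varepsilon d/(40\sqrt n)$. Averaging over the internal randomness, some $c\in\mathcal C_d$ has mean square error at least $d^2/(Cn)$. ∎

## Appendix G. Proof of Thm. 3

By part 1 of Prop. 3, (F1) and the lower bound on $\epsilon$,

$$
|Q_u(\nabla F_u)-\nabla J(u)|\le\sqrt\epsilon/2 .
$$

Suppose $|\nabla J(u)|^2>\epsilon$. The function $t\mapsto t^2/(t+K\sqrt{\bar d})$ is increasing, and $\epsilon\le\bar d$. So (6) and Prop. 3 give

$$
\langle\nabla J,\mathbb E\,S\rangle\le-\tfrac12a\,|\nabla J|^2\le-\frac{\epsilon}{CK\sqrt{\bar d}} .
$$

The gradient of $J$ is $K$-Lipschitz, and $\mathbb E|S|^2\le C\bar d$ as in App. E. Hence

$$
\mathbb E\,J(u+\alpha S)\le J(u)-\frac{\alpha\epsilon}{CK\sqrt{\bar d}}+CK\alpha^2\bar d .
$$

For $\alpha=\kappa_3\,\epsilon\,\bar d^{\,-3/2}$ with $\kappa_3$ small enough in terms of $L$, the expected decrease is at least $\epsilon^2/(C_L\bar d^{\,2})$. Summing over the steps before $\min(\tau,k)$ gives

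$$
\frac{\epsilon^2}{C_L\bar d^{\,2}}\,\mathbb E\min(\tau,k)\le J(u_0)-\inf J .
$$

Letting $k\to\infty$ completes the proof. ∎
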